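# Starvation of Equilibrium Links in the Dual Scheme for Traffic Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual scheme of Larsson, Liu and Patriksson recovers a traffic equilibrium by averaging the shortest routes met in a subgradient method, preferably after discarding an initial run of iterations. We ask how many consecutive routes must then be combined to bring every link flow within $\eta$ of equilibrium. We consider acyclic networks with $m$ links, one origin–destination pair of unit demand and positive equilibrium flows, and divergent series step lengths whose successive ratios tend to one. In this setting $O(m/\eta^2)$ sufficiently late routes are enough. We show that the exponent 2 cannot be lowered at the price of any polynomial in $m$.

For every $\varepsilon>0$ and arbitrarily small $\eta$, we construct a network with polylogarithmically many links in $1/\eta$ in which a link with equilibrium flow $\eta$ is repeatedly missed by $\eta^{-2+\varepsilon}$ consecutive shortest routes. One network serves for all the step lengths above and for all admissible travel time functions that have the prescribed equilibrium. Since the link is absent from these routes, no choice of weights on them can remove the error.

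**Keywords:** *Traffic Assignment, Lagrangean Duality, Subgradient Optimization, Primal Recovery, Lower Bounds, Herding.*

## 1 Introduction

Consider an acyclic network with $m$ links and a single origin–destination (OD) pair of unit demand. Let $F$ be the polytope of feasible link flows, and identify each route with the corresponding vertex of $F$. The travel time functions $t_a$ are *admissible* if they are positive, continuous, strictly increasing and unbounded. The equilibrium $f^*$ is the unique solution of

$$\text{[TAP]}\qquad \min_{f\in F}\ \sum_a\int_0^{f_a}t_a(s)\,ds .$$

We assume throughout that $f^*>0$. All routes then have the same length under $u^*=t(f^*)$.

Larsson, Liu and Patriksson (1997) solve the Lagrangean dual of [TAP] by the iteration

$$u^{k+1}=\max\{u^k+\gamma_k(y^k-t^{-1}(u^k)),\,t(0)\},\qquad u^1=t(0),\tag{1}$$

where $y^k$ is a shortest route under $u^k$. We allow ties to be broken arbitrarily, and assume that

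$$\gamma_k>0,\qquad \gamma_k\to0,\qquad \sum_k\gamma_k=\infty,\qquad \gamma_{k+1}/\gamma_k\to1 .\tag{2}$$

This covers their modified harmonic series $a/(b+ck)$ and every series $k^{-\alpha}$ with $0<\alpha\le1$. By their Theorem 1, the first three conditions give $u^k\to u^*$. They also prove that suitable averages of the routes $y^k$ tend to $f^*$. They recommend postponing the averaging, and measure experimentally how many shortest route patterns must then be combined. They also expect a start close to $u^*$ to give a good flow quickly. The present paper determines the worst case of this number of patterns.

The theory of primal recovery was developed further by Larsson et al. (1999), Nedić and Ozdaglar (2009), and Gustavsson et al. (2015), among others. The work closest to ours concerns *herding* (Welling, 2009), a greedy recursion which turns out to govern the late iterations of (1). Bach et al. (2012) relate it to the Frank–Wolfe and subgradient methods. The average of $l$ herding iterates has error $O(1/l)$, with a constant that depends on the distance from the target to the boundary of the polytope (Chen et al., 2010). For a fixed polytope the constant can be chosen independently of the target (Adler et al., 2005; see also Sharifnassab et al., 2019, and Harks, 2026). These results suggest that of the order of $1/\eta$ routes give accuracy $\eta$, but they do not give a constant that is polynomial in the size of the network.

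The lower bounds known to us do not settle this point. Sparsity bounds (Jaggi, 2013) apply only while $l$ is below the dimension, and the bound of Harvey and Samadi (2014) is of order $\sqrt m/l$. Nowicki and Tresser (2004) obtain large errors by choosing the shape of the polytope freely. Andrews and Zhang (2006) obtain exponential backlogs for a related scheduling rule, using an adversary that changes the data over time. In [TAP] the data are fixed and the constraints are totally unimodular.

We show that, under (2), the simple average of $\lceil196m/\eta^2\rceil$ consecutive late routes is within $\eta$ of $f^*$. Our main result is that the exponent is sharp. On networks of size polylogarithmic in $1/\eta$, a link with equilibrium flow $\eta$ can be left unused for $\eta^{-2+\varepsilon}$ consecutive iterations, and such periods recur forever. Routes drawn independently from an equilibrium route flow would meet the link after $1/\eta$ draws on average. The lower bound applies to every combination of the routes of such a period, including one chosen by a master problem.

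The paper is organized as follows. Section 2 describes the late iterations and proves the upper bound. Section 3 contains the construction and its analysis. Consequences are drawn in Section 4, and Section 5 discusses limitations and open questions.

## 2 Characteristics of the Late Iterations

An *orbit* is a bounded sequence of circulations $e(k)$, $k\in\mathbb Z$, together with routes $y^k$ such that

$$y^k\in\arg\min_{y\in F}e(k-1)^Ty,\qquad e(k)=e(k-1)+y^k-f^* .\tag{3}$$

This is the herding recursion. It involves neither step lengths nor travel time functions. Norms are Euclidean unless otherwise indicated.

**Proposition 1** *Under (2), for every $l$ and all sufficiently large $K$, the block $(y^{K+1},\dots,y^{K+l})$ generated by (1) occurs in some orbit.*

**Proof:** Let $\Pi$ be the orthogonal projection onto the circulations, and put $w^k=\Pi(u^k-u^*)/\gamma_k$. Then $y^k$ minimizes $(w^k)^Ty$ over $F$. Since $u^k\to u^*>t(0)$, for large $k$ we have

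$$w^{k+1}=\frac{\gamma_k}{\gamma_{k+1}}\,(w^k+y^k-f^*+o(1)).$$

Let $r=\min_af_a^*$. The set $F-f^*$ contains all circulations of norm at most $r$, so

$$\|w^k+y^k-f^*\|^2\le\|w^k\|^2-2r\|w^k\|+m .$$

For large $k$ with $\|w^k\|\ge m/r$, it follows that $\gamma_{k+1}\|w^{k+1}\|\le\gamma_k(\|w^k\|-r/4)$. As $\sum\gamma_k=\infty$, we have $\|w^k\|<m/r$ infinitely often.

Put $C=m/r+\sqrt m+r$. For large $k$, the bound $\|w^k\|\le C$ implies $\|w^{k+1}\|\le(\gamma_k/\gamma_{k+1})(C-r/4)\le C$. Hence $\{w^k\}$ is bounded. If a block occurs infinitely often, a diagonal subsequence of the correspondingly shifted sequences converges to an orbit containing it. There are only finitely many blocks of length $l$, and the result follows. □

**Theorem 1** *Let the network be acyclic with one OD pair of unit demand, let $f^*>0$, and let (2) hold. For every $l$ and all sufficiently large $K$,*

$$\Big\|\frac1l\sum_{k=K+1}^{K+l}y^k-f^*\Big\|\le14\sqrt{m/l}.$$

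**Proof:** By Proposition 1 it suffices to bound $S(l)=\sup_k\|e(k+l)-e(k)\|$ for an orbit. Let $\varphi(e)=\max_{y\in F}e^T(f^*-y)$, and let $\xi$ solve $\xi'\in-\partial\varphi(\xi)$ with $\xi(0)=e(k-4l)$. The solution exists, its speed is nonincreasing, and $\frac d{dt}\varphi(\xi)=-\|\xi'\|^2$ almost everywhere (Brezis, 1973).

With $z=\xi(4l)$, convexity gives

$$\frac d{dt}\Big[t(\varphi(\xi)-\varphi(z))+\tfrac12\|\xi-z\|^2\Big]\le-t\|\xi'\|^2 .$$

Integration over $[0,4l]$ shows that the speed after time $4l$ is at most $\|\xi(4l)-\xi(0)\|/(4l)$.

Each increment in (3) lies in $-\partial\varphi$ at the preceding point. Monotonicity of $\partial\varphi$ therefore shows that the squared distance from $\xi$ to the linear interpolation of the orbit grows at rate at most $2m$. Hence

$$S(l)\le\tfrac14\big(S(4l)+\sqrt{8ml}\big)+\sqrt{8ml}+\sqrt{10ml}\le\tfrac14S(4l)+7\sqrt{ml}.$$

Since $S$ is bounded, iteration gives $S(l)\le14\sqrt{ml}$. □

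## 3 A Network with a Starving Link

**Theorem 2** *Let $p\ge2$ be an integer. For all sufficiently large $n$ there are*

- *an acyclic network with one OD pair and $m\le n^{106p}$ links,*
- *a unit flow $f^*>0$, and a link whose flow is $\eta\le2^{-n}$, and*
- *an integer $N\ge\eta^{-2+3/p}$,*

*with the following property. Let $t$ be any admissible travel times with equilibrium $f^*$, and let the step lengths satisfy (2). Then the set of $K$ for which none of $y^{K+1},\dots,y^{K+N}$ contains this link has lower density at least $1/m$.*

Such travel times always exist. Choose node potentials that increase along every link, and let $t_a(f_a^*)$ be the potential difference. With large enough differences, all the $t_a$ may be taken affine with slope one.

The construction imitates an electrical circuit. The entries of $e(k)$ act as charges, and links with very small flows act as diodes. The network is a cascade of $n$ stages, each modelled on the voltage multiplier of Dickson (1976). A stage converts roughly $M^2$ oscillations of its input into an output $M$ times as large, and it discharges when the input is quiet. A driver containing $n+1$ clocks switches the input of the cascade on and off on all these time scales. The last output then has an amplitude of roughly $M^n$ and a period of roughly $M^{2n}$. While it is high, one link is blocked.

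### 3.1 The Construction

Throughout, $n$ is large and all implied constants are absolute. Put $M=n^p$ and

$$\begin{gathered}
\kappa=M^{-25},\qquad \rho=M^{-30},\qquad A_j=M^{80+j},\qquad R=2A_0,\qquad \mu=M^{-10}A_0,\\
P_j=M^{120}(n^3M^2)^j,\qquad P_*=M^{11}P_n,\qquad N=P_n/M^3,\\
x_0=\rho/2,\qquad x_j=nMA_j/P_j\ \ (1\le j\le n),\qquad \eta=\kappa A_n/(MP_*).
\end{gathered}$$

Note that $x_0>x_1>\dots>x_n>\eta$. An *arc of weight* $\omega$ is a chain of $\omega/\kappa$ links in series.

The origin is $s$. Stage 0 has the nodes $d$ and $o_0$. For $1\le j\le n$, stage $j$ has the nodes $v_{j,1},\dots,v_{j,2M}$, and we write $v_{j,0}=s$ and $o_j=v_{j,2M}$. The destination is $o_n$. The driver has the nodes $g$ and $c_1,\dots,c_{n+1}$, and we write $c_0=s$.

| Name | Arcs | Weight | Flow |
|---|---|---|---|
| tree arcs | $s\to d$, $s\to o_0$, $s\to v_{j,i}$ ($i\ge2$ even), $o_{j-1}\to v_{j,i}$ ($i$ odd) | $1$ | see below |
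| exits | $d\to o_0$, $v_{j,i}\to o_j$ ($1\le i<2M$) | $1/\kappa$ | see below |
| shortcuts of stage $j\ge1$ | $v_{j,i-1}\to v_{j,i}$ ($1\le i\le2M$) | $\kappa$ | $x_j$ |
| shortcut of stage 0 | $g\to o_0$ | $\kappa$ | $x_0$ |
| detector | $s\to o_n$ | $1/\kappa$ | $\eta$ |
| bypass | $s\to g$ | $\kappa$ | $x_0+1/P_*$ |
| clock arcs | $c_i\to c_{i+1}$ ($0\le i\le n$) | $R$ | $1/P_i$ |
| plain arcs | $c_i\to c_{i+1}$ ($0\le i\le n$) | $\mu$ | $\rho-1/P_i$ |
| inlet | $c_{n+1}\to g$ | $R-(n+1)\mu$ | $\rho$ |
| outlet | $g\to d$ | $R$ | $\rho+1/P_*$ |

The network is acyclic, and $M^{105}\le m\le M^{106}$. The starving link will be any link of the detector.

Tree arcs and exits are called *main* arcs, and belong to the stage of their head. There are at most $M^2$ of them, and each lies on a route consisting of main arcs. Averaging one such route for each main arc gives a unit flow $f^0$ that is at least $M^{-2}$ on every main arc. Let $f^*$ equal $f^0$ on the exits, and determine it on the tree arcs by flow conservation. Then $\|f^*-f^0\|_\infty\le2\rho$, so $f^*>0$.

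The main arcs, shortcuts, detector and bypass are called *light*. Together they contain at most $M^{52}$ links. A route is main, or light, if all its arcs are. Every route that is not light uses the inlet or the outlet.

### 3.2 Rules Obeyed by an Orbit

Fix an orbit. The *excess* $e_a(k)$ is the same on all links of an arc. The *length* of an arc at time $k$ is its weight times its excess, so iteration $k+1$ uses a route that is shortest at time $k$. An *interval of length* $T$ consists of times $k_0,\dots,k_0+T$ and iterations $k_0+1,\dots,k_0+T$.

We often use the following consequence of (3). If an arc has flow $x$ and its excess stays in $[-Z,Z]$, then the number of its uses in $T$ iterations is within $2Z$ of $xT$. In particular, every arc is used at arbitrarily early times.

Let $\alpha$, $\beta$ and $\zeta_i$ be the excesses of the inlet, the outlet and the clock arcs. Let $\Lambda$ be the least number $\ge1$ such that, at all times,

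$$|\alpha|,|\beta|\le\Lambda M,\qquad |e_a|\le\Lambda M^3A_j\ \text{ for the tree arcs and shortcuts of stage } j,\ 0\le j\le n.\tag{4}$$

We will show that $\Lambda=1$. Until then we carry it in the tolerances

$$\nu=\Lambda M^{56},\qquad \tau_j=\Lambda M^{-19}A_j,\qquad \delta_j=\Lambda M^{-6}A_j .$$

**Proposition 2** *At all times, the length of every main route is within $\nu$ of that of a shortest light route.*

**Proof:** Restrict all vectors to the light links. Let $\mathcal N$ be the cone of cost vectors for which every main route is a shortest light route, and let $D$ be the distance from $e=e(k)$ to $\mathcal N$.

Suppose that $y=y^{k+1}$ is light. Form the nonnegative reduced costs of $e$ with respect to shortest distances in the light network. Subtracting its reduced cost from each main link gives a point of $\mathcal N$. Also, $e^T(f^0-y)$ is the $f^0$-weighted sum of these reduced costs. Hence $e^T(f^0-y)\ge D/M^2$. The point $\hat e\in\mathcal N$ nearest to $e$ satisfies $\hat e^T(y-f^0)\ge0$, and therefore

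$$\|e+y-f^0-\hat e\|^2\le D^2-2D/M^2+M^{52}.$$

Since $\|f^*-f^0\|\le2M^{-4}$, such an iteration lowers $D$ by at least $1/(3M^2)$ if $D\ge M^{54}$.

Any iteration changes $D$ by at most $M^{26}$. By (4), at most $3\rho T+4\Lambda M$ of $T$ consecutive routes are not light. Over $T$ consecutive iterations that all start with $D\ge M^{54}$, the change in $D$ is thus at most $-T/(4M^2)+5\Lambda M^{27}$. As $D$ is bounded, such a run cannot extend infinitely far back. Hence $D\le2\Lambda M^{54}$ at all times, and a main route exceeds a shortest light route by at most $2\kappa M^{26}D\le\nu$. □

Let $z_{j,i}$ be the excess of the shortcut into $v_{j,i}$. We write $z_{0,2M}$ for the excess of $g\to o_0$, and regard this arc as the last shortcut of stage 0. Define

$$q_{j,i}=z_{j,i}-z_{j,i+1}\quad(1\le i<2M),\qquad L_j=\sum_{i\text{ odd}}q_{j+1,i},\qquad W_j=q_{j,2M}=z_{j,2M}+L_j,$$

with $L_n=0$. Thus

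$$z_{j,i}=\sum_{i'\ge i}q_{j,i'}-L_j.\tag{5}$$

For $i<2M$, the value $q_{j,i}$ rises by one at each use of shortcut $i$, falls by one at each use of shortcut $i+1$, and does not otherwise change. We call $W_j$ the *output* of stage $j$. The *heights* in stage $j\ge1$ are

$$V_{j,0}=0,\qquad V_{j,i}=q_{j,i}\ \ (i\ge2\text{ even}),\qquad V_{j,i}=q_{j,i}+W_{j-1}\ \ (i\text{ odd}).$$

The shortest path from $s$ to $g$ through the inlet has length $-G_1$, and the outlet has length $-G_2$, where

$$G_1=-R\alpha+\mu\Theta,\qquad \Theta=\sum_{i=0}^n\max\{\zeta_i,\ \alpha-R\zeta_i/\mu\},\qquad G_2=-R\beta .$$

A route through $g$ enters by the inlet (I) or the bypass (B), and leaves by the shortcut (S) or the outlet (O). This gives four types of routes.

**Proposition 3** *The following hold at every time $k$.*

(a) *For $j\ge1$, $V_{j,i}-V_{j,i-1}\ge-\tau_j$. If iteration $k$ uses shortcut $i$ of stage $j$, then also $V_{j,i}-V_{j,i-1}\le\tau_j$.*

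(b) *The length $\ell$ of the detector satisfies $\ell+W_n\ge-\tau_n$. If iteration $k$ uses the detector, then also $\ell+W_n\le\tau_n$.*

(c) *$W_0\ge-\tau_0$. If $G_1+G_2>\tau_0$, then iteration $k+1$ uses the inlet or the outlet. If it uses the inlet, then $G_1\ge-\tau_0$. Moreover, according to its type,*

$$\begin{array}{ll}
\text{IS:}\ \ G_1-G_2\ge2W_0-2\tau_0,\qquad&\text{BO:}\ \ G_1-G_2\le2\tau_0,\\
\text{IO:}\ \ G_2\ge-W_0-\tau_0,&\text{BS:}\ \ W_0\le\tau_0 .
\end{array}$$

**Proof:** For a node $v$ of the tree, let $-H(v)$ be the length of the tree path from $s$ to $v$. Let $\pi(v)$ be the shortest light distance from $v$ to $o_n$. Proposition 2 gives $0\le\pi(v)-\pi(s)-H(v)\le\nu$. A light arc $v\to v'$ of length $\ell$ between tree nodes therefore satisfies

$$\ell+H(v')-H(v)\ge-\nu.\tag{6}$$

The left side of (6) is at most $\nu$ if the arc is used in the next iteration, because then $\ell=\pi(v)-\pi(v')$. It is also at most $\nu$ for an exit, by Proposition 2 applied to a main route that follows the tree to $v$ and then takes the exit.

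By (4), each exit of stage $j$ thus has length $O(\Lambda M^3A_j)$ and excess $O(\Lambda M^{-22}A_j)$. The same holds for the detector with $j=n$, since its length increases only when it is used.

By flow conservation, the tree arc into $v_{j,i}$ has excess $-q_{j,i}$, and the one into $o_0$ has excess $-W_0$, up to the excesses of $O(M)$ exits of the same and the next stage (and of the detector, at $o_n$). Hence

$$H(v_{j,i})=V_{j,i}+O(\tau_j/M),\qquad H(o_0)=W_0+O(\tau_0/M),\qquad H(d)=O(\tau_0/M).\tag{7}$$

The number $\nu$ and the lengths of the shortcuts of stage $j$ are also $O(\tau_j/M)$. So is the change in one iteration of a height or of the length of the detector. Statements (a) and (b) now follow from (6).

The bypass has excess $z_{0,2M}+\beta-\alpha$. Up to $O(\tau_0/M)$, the two ways of reaching $g$ therefore have lengths $-G_1$ (I) and $0$ (B). The two ways of continuing to $o_n$ have lengths $\pi(s)+W_0$ (S) and $\pi(s)-G_2$ (O). A route of type BS is light, so its length is at least $\pi(s)$. The chosen route has length at most $\pi(s)$, and if it passes $g$ then both of its parts are shortest. These comparisons give (c). □

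### 3.3 Upper Bounds on the Outputs

The next result says that the later stages cannot appreciably raise the output of an earlier one.

**Proposition 4** *Let $0\le j\le n$. If the last shortcut of stage $j$ is not used in iterations $k_0+1,\dots,k_1$, then $W_j(k_1)\le W_j(k_0)+\delta_j$.*

**Proof:** The case $j=n$ is immediate. Let $j<n$, $\tau=\tau_{j+1}$ and $T=k_1-k_0$. Consider the vector

$$\sigma=(W,q_1,\dots,q_{2M})=(W_j,q_{j+1,1},\dots,q_{j+1,2M}).$$

The heights $V_i$ of stage $j+1$ and the gaps $r_i=V_i-V_{i-1}$ are linear functions of $\sigma$. Let $y_i^k\in\{0,1\}$ indicate the use of shortcut $i$ of this stage. The definitions give

$$\sigma(k)=\sigma(k-1)+b^k+\sum_iy_i^k\nabla r_i,$$

where $b^k$ has $W$-coordinate $-x_j$, some value in its last coordinate, and zeros elsewhere.

We compare $\sigma$ with an idealized sequence in the cone $\{r\ge0\}$. Obtain $\bar\sigma(k_0)$ by adding $i\tau$ to each $q_i(k_0)$. This point lies in the cone, by Proposition 3(a). Let $\bar\sigma(k)$ be the projection of $\bar\sigma(k-1)+b^k$ onto the cone. Its increment is

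$$\Delta\bar\sigma=b^k+\sum_i\lambda_i^k\nabla r_i,\qquad \lambda_i^k\ge0,\qquad \lambda_i^kr_i(\bar\sigma(k))=0.$$

We first show that the idealized heights $\bar V_i$, $i<2M$, never increase. Let $\psi$ be the vector with $W$-coordinate $(\Delta\bar W)^+$, heights $(\Delta\bar V_i)^+$ for $i<2M$, and last height $0$. The inequality $(a-b)(a^+-b^+)\ge(a^+-b^+)^2$, applied in each coordinate, gives $\psi^T\Delta\bar\sigma\ge\|\psi\|^2$.

On the other hand, $\psi^Tb^k\le0$. If $\lambda_i^k>0$, then $\Delta\bar V_i\le\Delta\bar V_{i-1}$, so $r_i(\psi)\le0$; for $i=2M$ this last inequality holds automatically. Thus $\psi^T\Delta\bar\sigma\le0$, and $\psi=0$. Since $\Delta\bar W=-x_j+\sum_{i\text{ odd}}(\Delta\bar V_i-\Delta\bar W)$, we conclude that

$$\bar W(k_1)\le W(k_0)-x_jT/(M+1).\tag{8}$$

Next, let $E$ be the largest value of $\|\sigma-\bar\sigma\|$ in the interval. Its initial value is at most $M^2\tau$. By Proposition 3(a), iteration $k$ increases $\|\sigma-\bar\sigma\|^2$ by at most

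$$2\sum_i(y_i^k-\lambda_i^k)\big(r_i(\sigma(k))-r_i(\bar\sigma(k))\big)\le2\tau\sum_i(y_i^k+\lambda_i^k).$$

Put $Y=\sum_{i,k}y_i^k$. For each $i$, the sum $\sum_k(y_i^k-\lambda_i^k)$ is the change in $\sum_{i'\ge i}(q_{i'}-\bar q_{i'})$. Hence $\sum_{i,k}\lambda_i^k\le Y+8M^2E$, and

$$E^2\le M^4\tau^2+4\tau Y+16M^2\tau E .$$

By (4), $Y\le2M(x_jT+2\Lambda M^3A_{j+1})$. As $\tau=\Lambda M^{-18}A_j$, it follows that

$$E=O\big(M^2\tau+\sqrt{M\tau x_jT}+\Lambda M^{-13/2}A_j\big)\le x_jT/(M+1)+\delta_j,$$

where the last step applies the arithmetic–geometric mean inequality to the middle term. Adding this to (8) proves the result. □

**Proposition 5** *Let $j\ge1$ and $b,b'\ge0$, and suppose that $-b\le W_{j-1}\le b'$ throughout an interval $J$. Put $C=M(b+b')+2M\tau_j$.*

(a) *If the shortcuts $1,\dots,2M$ of stage $j$ are used at iterations $k_1\le\dots\le k_{2M}$ of $J$, then $W_j\le C+\delta_j$ in $J$ from time $k_{2M}$ on.*

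(b) *If $J$ starts at $k_0$ and $W_j>C$ throughout $J$, then the last shortcut of stage $j$ is used at most $\sum_{i<2M}q_{j,i}(k_0)^+$ times in $J$.*

**Proof:** Put $X_0=0$ and

$$X_i=q_{j,i}-\lceil i/2\rceil b-\lfloor i/2\rfloor b'-i\tau_j,$$

so that $X_{2M}=W_j-C$. By Proposition 3(a), $X_i(k)\le X_{i-1}(k)$ whenever an iteration $k$ of $J$ uses shortcut $i$. For $i<2M$, the value $X_i$ does not increase in other iterations. By induction on $i<2M$, we get $X_i\le0$ in $J$ from time $k_i$ on. Every use of the last shortcut from $k_{2M}$ on therefore leaves $W_j\le C$, and Proposition 4 gives (a).

For (b), let $\chi_i$ indicate that $X_i(k)>0$, and let $y_i^k$ indicate the use of shortcut $i$. By convexity, iteration $k$ increases $\sum_{i<2M}X_i^+$ by at most

$$\sum_{i<2M}\chi_i(y_i^k-y_{i+1}^k)=\sum_{i<2M}y_i^k(\chi_i-\chi_{i-1})-y_{2M}^k\chi_{2M-1}\le-y_{2M}^k .$$

Summation over $k$ gives the claim. □

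**Proposition 6** *We have $\Lambda=1$. At all times, and for all $j$ and $i$,*

$$-\delta_j\le W_j\le2A_j,\qquad |q_{j,i}|\le3A_j,\qquad |z_{j,i}|=O(M^2A_j),$$

$$-M^{-9}\le\zeta_i\le1+M^{-9},\qquad |\Theta|\le M^2/2,\qquad \beta-\alpha\le1+M^{-7},\qquad G_1+G_2\le2\tau_0 .$$

**Proof:** We begin with the clocks. Clock arc $i$ is used only if $(R+\mu)\zeta_i\le\mu\alpha$, and the plain arc beside it only if the reverse inequality holds. One of the two is used in any $\lceil3\Lambda M/\rho\rceil$ consecutive iterations, and $\zeta_i$ falls by at most $1/P_0$ per iteration. With (4), this gives $-\Lambda M^{-9}\le\zeta_i\le1+\Lambda M^{-9}$. Hence $|\Theta|\le3(n+1)\Lambda M\le\Lambda M^2/2$, and $\mu|\Theta|+2\tau_0\le\Lambda M^{-7}R$.

We now apply Proposition 3(c) three times.

- The value $\alpha$ increases only when the inlet is used, which requires $\alpha\le\Lambda M^{-7}$. So $\alpha\le2\Lambda$.
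- The value $\beta-\alpha$ falls by at least $1/P_*$ in every iteration not of type BO. Type BO therefore occurs at arbitrarily early times, and it requires $\beta-\alpha\le\Lambda M^{-7}$. So $\beta-\alpha\le1+\Lambda M^{-7}$.
- The value $\alpha+\beta$ never falls by more than $3\rho$, and it rises by at least $1/2$ whenever it is below $-\Lambda M^{-7}$. Since it is bounded in the past, $\alpha+\beta\ge-\Lambda$.

Together these bounds give $|\alpha|,|\beta|\le4\Lambda$.

We have $G_1-G_2=R(\beta-\alpha)+\mu\Theta\le R+2\Lambda M^{-7}R$. The rules for IS and BS then show that each use of $g\to o_0$ leaves $W_0\le A_0+\delta_0$. By Proposition 4, $W_0\le A_0+2\delta_0$ at all times.

Proposition 3 gives $W_j\ge-\delta_j$, and $-\delta_j\le V_{j,i}\le W_j+\delta_j$. Note that $M\delta_{j-1}=\delta_j$ and $2M\tau_j\le\delta_j$. Since every shortcut is used at arbitrarily early times, Proposition 5(a) and induction yield

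$$W_j\le A_j+(3j+2)\delta_j\le2\Lambda A_j .$$

Hence $|q_{j,i}|\le3\Lambda A_j$. By (5), $|z_{j,i}|=O(\Lambda M^2A_j)$, and by (7) the tree arcs of stage $j$ have excess $O(\Lambda A_j)$. Thus (4) holds with $\Lambda/2$ in place of $\Lambda$, and minimality forces $\Lambda=1$.

Finally, $G_1+G_2$ falls by at least $R/2$ when the inlet or the outlet is used, and otherwise rises by at most $\tau_0$. One of these arcs is used whenever $G_1+G_2>\tau_0$. A value above $2\tau_0$ would therefore be preceded by a value larger by at least $R/2$, and so on indefinitely. This contradicts boundedness. □

### 3.4 Oscillation of the Outputs

Modulo one, $\zeta_i$ decreases by $1/P_i$ in every iteration. Call clock $i$ *on* if the fractional part of $\zeta_i$ lies in $[\frac1{40n},\frac1{20n}]$, and *off* if it lies in $[\frac12,\frac34]$. In both cases $\zeta_i$ equals its fractional part, by Proposition 6. If all clocks are on, then $\Theta=\sum_i\zeta_i\le0.1$. If some clock is off, then $\Theta\ge\sum_i\zeta_i\ge0.4$.

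Call a time *armed* if

$$R(\beta-\alpha)=Rh-\vartheta\mu\qquad\text{with } h\in\mathbb Z,\ \ 0.2\le\vartheta\le0.3 .$$

Modulo one, $\beta-\alpha$ decreases by $1/P_*$ in every iteration, and $0.1\mu P_*/R=MP_n/20$. Every interval of length $2P_*$ therefore contains an armed interval of length $2P_n$.

Within an armed interval we have $h\le1$. The integer $h$ rises by one at type BO, falls by one at type IS, and is otherwise constant. Moreover, $G_1-G_2=Rh+\theta$, where $\theta=\mu(\Theta-\vartheta)$ satisfies

$$|\theta|\le\bar\theta:=M^{-8}A_0,\qquad
\begin{cases}\theta<-4\tau_0&\text{if all clocks are on,}\\ \theta>4\tau_0&\text{if some clock is off.}\end{cases}\tag{9}$$

**Proposition 7** *Let $J$ be an armed interval.*

(a) *If all clocks are on throughout $J$, and $J$ has length at least $M^{114}$, then $W_0\ge A_0-\bar\theta$ at some time in $J$.*

(b) *If some clock is off throughout $J$, then $W_0\le3\delta_0$ in $J$ after the first $M^{114}$ iterations. For every $j$, $W_j\le(3j+3)\delta_j$ in $J$ after the first $M^2P_j$ iterations.*

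**Proof:** (a) Suppose that $W_0<A_0-\bar\theta$ throughout $J$. By Proposition 3(c) and the bound $G_1+G_2\le2\tau_0$, type IO requires

$$-4\tau_0\le G_1-G_2\le2W_0+4\tau_0<R-\bar\theta .$$

By (9), no integer $h$ permits this. Every use of the inlet in $J$ is therefore of type IS. In $M^{114}$ iterations, $z_{0,2M}$ then increases by at least $(\rho-x_0)M^{114}-2M>2M^3A_0$. This contradicts (4).

(b) By (9), type BO requires $h\le-1$. Hence $h$ never rises to $1$ in $J$, and at most one iteration of type IS starts with $h=1$. Every other use of $g\to o_0$ in $J$ leaves $W_0\le\bar\theta$, by the rules for IS and BS. By (4), this arc is used at least twice in the first $M^{114}$ iterations. The exceptional iteration changes $W_0$ by $O(M)$. Applying Proposition 4 before and after it gives $W_0\le\bar\theta+2\delta_0+O(M)\le3\delta_0$.

Suppose that the claim holds for $j-1$. By Proposition 6, each shortcut of stage $j$ is used at least once in every $O(M^2A_j/x_j)=O(MP_j/n)$ iterations. After the first $M^2P_{j-1}$ iterations of $J$, the shortcuts are therefore used in order within a further $O(M^2P_j/n)$ iterations. The total is below $M^2P_j$. Proposition 5(a), with $b=\delta_{j-1}$ and $b'=3j\delta_{j-1}$, completes the induction. □

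**Proposition 8** *Let $0\le j\le n$, and let $I$ be an armed interval of length $2P_j$ throughout which clocks $j+1,\dots,n$ are on. Then at least one of the following holds.*

(i) *$j<n$, and the shortcuts of stage $j+1$ are used at least $A_{j+1}$ times in total in $I$.*

(ii) *In $I$, the output $W_j$ takes both a value at most $\frac1{8n}A_j$ and a value at least $(1-\frac{2j+1}{8n})A_j$.*

**Proof:** The interval $I$ contains an interval of length at least $P_j/5$ in which clock $j$ is off, and one of length at least $P_j/(50n)$ in which it is on. For $j=0$, statement (ii) follows from Proposition 7. Let $j\ge1$, assume the result for $j-1$, and suppose that (i) fails. Then $L_j$ varies by at most $MA_j$ in $I$.

*The low value.* By Proposition 7(b), $I$ contains an interval of length at least $P_j/6$ on which $-\delta_{j-1}\le W_{j-1}\le3j\delta_{j-1}$. Suppose that $W_j>A_j/(8n)$ throughout this interval. By Propositions 5(b) and 6, the last shortcut of stage $j$ is used at most $6MA_j$ times in it. The change in $W_j=z_{j,2M}+L_j$ is then at most

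$$7MA_j-x_jP_j/6=(7-n/6)MA_j .$$

This contradicts Proposition 6.

*The high value.* Suppose that $W_j<(1-\frac{2j+1}{8n})A_j$ throughout $I$. The interval in which clock $j$ is on contains at least $n^2M^2/101$ consecutive pieces of length $2P_{j-1}$, and the induction hypothesis applies to each. Let $Y$ be the total number of uses of the shortcuts of stage $j$ in one piece. We claim that $Y\ge A_j/(20n)$.

This is clear if (i) holds for the piece. Otherwise the piece contains times $k,k'$ with

$$W_{j-1}(k')-W_{j-1}(k)\ge\big(1-\tfrac{2j}{8n}\big)A_{j-1}.$$

Write $q_i=q_{j,i}$ and $q_0=0$. For $i=1,\dots,M$, Proposition 3(a) gives

$$q_{2i-2}(k)\le q_{2i-1}(k)+W_{j-1}(k)+\tau_j,\qquad q_{2i-1}(k')+W_{j-1}(k')\le q_{2i}(k')+\tau_j .$$

Adding these $2M$ inequalities, we obtain

$$\big(1-\tfrac{2j}{8n}\big)A_j-2M\tau_j\le W_j(k')+\sum_{i<2M}(-1)^i\big(q_i(k')-q_i(k)\big)\le W_j(k')+2Y,$$

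and the claim follows.

In each piece, $\sum_iz_{j,i}$ thus increases by

$$Y-4Mx_jP_{j-1}=Y-4A_j/n^2\ge A_j/(40n).$$

The total increase is at least $nM^2A_j/4040$. However, by (5) and Proposition 6, each $z_{j,i}$ varies by at most $13MA_j$ in $I$. The sum varies by at most $26M^2A_j$, which is a contradiction for large $n$. □

**Proof of Theorem 2:** Consider any orbit and any interval of length $5P_*$. Apply Proposition 8 with $j=n$ within the first $2P_*$ iterations, and again within the next $2P_*$. This gives times $k_0\le k_1$ with

$$W_n(k_0)\le A_n/(8n),\qquad W_n(k_1)\ge0.7A_n .$$

By Proposition 3(b), the length $\ell$ of the detector is at least $-A_n/(8n)-\tau_n$ at time $k_0$. In the rest of the interval it falls by at most $5P_*\eta/\kappa=5A_n/M$. The output $W_n=z_{n,2M}$ falls by at most $x_n$ per iteration, and $2Nx_n\le A_n/M$. Hence

$$\ell+W_n\ge A_n/2>\tau_n\qquad\text{at times }k_1,\dots,k_1+2N .$$

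By Proposition 3(b), none of the iterations $k_1+1,\dots,k_1+2N$ uses the detector.

Proposition 1 now shows that every sufficiently late block of $5P_*$ routes generated by (1) contains $2N$ consecutive routes that avoid the detector. The lower density in the theorem is therefore at least $N/(5P_*)=1/(5M^{14})\ge1/m$. Finally,

$$\log_M(1/\eta)=77+n(1+3/p),\qquad \log_MN=117+n(2+3/p).$$

Thus $\eta\le2^{-n}$, and $\log N/\log(1/\eta)$ tends to $2-3/(p+3)>2-3/p$ as $n\to\infty$. □

## 4 Some Consequences

### 4.1 Arbitrary Weights

**Corollary 1** *There are no constants $c,\varepsilon>0$ with the following property: for every instance as in Theorem 1, every $\eta\in(0,1)$ and all sufficiently large $K$, some convex combination $f$ of the $\lceil c\,m^c\eta^{-2+\varepsilon}\rceil$ routes following iteration $K$ satisfies $\|f-f^*\|_\infty<\eta$. This remains true if the step lengths, subject to (2), are chosen separately for each instance.*

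**Proof:** Apply Theorem 2 with $p\ge2$ and $3/p<\varepsilon$. Since $m\le(\log_2(1/\eta))^{106p}$, the stated number of routes is below $N$ for large $n$. For infinitely many $K$, every combination of them has flow zero on a link whose equilibrium flow is $\eta$. □

The corollary covers both averaging rules of Larsson, Liu and Patriksson (1997), when these are postponed. It also covers weights computed from the same routes by a master problem, in the manner of Hearn and Lawphongpanich (1990).

The obstacle lies in the routes that (1) generates. Indeed, $f^*$ is a convex combination of at most $m$ routes. By Tijdeman (1980), these can be arranged in a sequence in which every route count stays within one of its quota. Any $l$ consecutive terms of that sequence have an average within $2m/l$ of $f^*$ on every link.

### 4.2 Advanced Starts

Take $K$ as in Theorem 2, and restart (1) at $u^{K+1}$ with the step lengths $\gamma_{K+1},\gamma_{K+2},\dots$. A tail of a modified harmonic series is again such a series. There are thus starting points arbitrarily close to $u^*$, with accompanying modified harmonic step lengths, for which the first $N$ routes all miss the link. Accurate travel times alone do not guarantee fast recovery of the flows.

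### 4.3 Averaging from the First Iteration

**Corollary 2** *For the instances of Theorem 2, the simple averages $f(l)=\frac1l\sum_{k\le l}y^k$ satisfy*

$$\limsup_{l\to\infty}\ l\,\|f(l)-f^*\|_\infty\ge2^{\,m^{1/(106p)}} .$$

**Proof:** During $N$ iterations that avoid the detector, its component of $l(f(l)-f^*)$ falls by $N\eta=M^{40+n}\ge2^{n+1}$. This happens infinitely often, and $n\ge m^{1/(106p)}$. □

Suppose that $t_a(f_a)=t_a(0)+f_a$ for all $a$, that $\gamma_1=1$, and that all $\gamma_k\le1$. Then the vectors $t^{-1}(u^k)$ are the iterates of the method of Powell and Sheffi (1982). Theorem 2 and its corollaries therefore also hold for the routes generated by that method under (2). This includes the method of successive averages.

## 5 Summary, Conclusions and Further Research

We have determined the exponent in the number of late shortest routes that must be combined in the dual scheme, for acyclic networks with one OD pair and positive equilibrium flows, and step lengths satisfying (2). If the dependence on the network is to be polynomial in its size, the exponent of $1/\eta$ is exactly 2. Simple averaging attains it, and no other weighting of the same routes improves it.

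The lower bound concerns the worst case. Its networks are very large, and some of their equilibrium flows are extremely small, so it does not conflict with the good behaviour reported for the Sioux Falls network. Corollary 1 concerns consecutive routes, and does not apply to a master problem that retains routes from the whole history of the run.

Three questions remain open. The first is whether step lengths that violate the ratio condition in (2) can prevent starvation. The second is whether starvation of this length can occur in series-parallel networks. The third is whether it can occur with only $O(\log(1/\eta))$ links.

## References

Adler, R.L., Kitchens, B., Martens, M., Pugh, C., Shub, M. and Tresser, C. (2005), *Convex dynamics and applications.* Ergodic Theory and Dynamical Systems 25.

Andrews, M. and Zhang, L. (2006), *Scheduling over nonstationary wireless channels with finite rate sets.* IEEE/ACM Transactions on Networking 14.

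Bach, F., Lacoste-Julien, S. and Obozinski, G. (2012), *On the equivalence between herding and conditional gradient algorithms.* Proceedings of ICML; arXiv:1203.4523.

Brezis, H. (1973), Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam.

Chen, Y., Welling, M. and Smola, A. (2010), *Super-samples from kernel herding.* Proceedings of UAI.

Dickson, J.F. (1976), *On-chip high-voltage generation in MNOS integrated circuits using an improved voltage multiplier technique.* IEEE Journal of Solid-State Circuits 11.

Gustavsson, E., Patriksson, M. and Strömberg, A.-B. (2015), *Primal convergence from dual subgradient methods for convex optimization.* Mathematical Programming 150.

Harks, T. (2026), *Polyhedral invariance and quantitative bounds for robust greedy dynamics.* arXiv:2609.18342.

Harvey, N. and Samadi, S. (2014), *Near-optimal herding.* Proceedings of COLT, PMLR 35, pp. 1165–1182.

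Hearn, D.W. and Lawphongpanich, S. (1990), *A dual ascent algorithm for traffic assignment problems.* Transportation Research 24B, pp. 423–430.

Jaggi, M. (2013), *Revisiting Frank–Wolfe: projection-free sparse convex optimization.* Proceedings of ICML.

Larsson, T., Liu, Z. and Patriksson, M. (1997), *A dual scheme for traffic assignment problems.* Optimization 42.

Larsson, T., Patriksson, M. and Strömberg, A.-B. (1999), *Ergodic, primal convergence in dual subgradient schemes for convex programming.* Mathematical Programming 86, pp. 283–312.

Nedić, A. and Ozdaglar, A. (2009), *Approximate primal solutions and rate analysis for dual subgradient methods.* SIAM Journal on Optimization 19.

Nowicki, T. and Tresser, C. (2004), *Convex dynamics: unavoidable difficulties in bounding some greedy algorithms.* Chaos 14.

Powell, W.B. and Sheffi, Y. (1982), *The convergence of equilibrium algorithms with predetermined step sizes.* Transportation Science 16, pp. 45–55.

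Sharifnassab, A., Tsitsiklis, J.N. and Golestani, S.J. (2019), *Fluctuation bounds for the Max-Weight policy, with applications to state space collapse.* arXiv:1810.09180.

Tijdeman, R. (1980), *The chairman assignment problem.* Discrete Mathematics 32.

Welling, M. (2009), *Herding dynamical weights to learn.* Proceedings of ICML.
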